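# Order-Insensitive Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cover's universal portfolio ends with the same wealth in whatever order the trading days occur. We show that this property, even in approximate form, forces his construction.

Let the price relatives of $m$ stocks range over any set that admits no arbitrage. Let $S$ be the wealth of a solvent nonanticipating strategy, and let $K_n$ be the largest factor by which rearranging a sequence of at most $n$ days can change $S$. If $K_n\le K$ for all $n$, then there is a probability measure $\mu$ on constant rebalanced portfolios such that

$$\frac1K\,S(x_1,\dots,x_n)\ \le\ \int\prod_{i=1}^n b\cdot x_i\ \mu(db)\ \le\ K\,S(x_1,\dots,x_n)$$

for every $n$ and every market sequence. The factor does not depend on $m$ or $n$. The statement fails in every market with an arbitrage.

Suppose also that the strategy is long only and the price relatives are bounded away from zero and infinity. Then $K_n=O(n^\alpha)$ gives the same representation within a factor $O(n^{3\alpha})$. If the growth rate is asymptotically a function of the empirical distribution, uniformly over sequences, then it is the growth rate of the best constant rebalanced portfolio in a fixed closed set.

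## 1 Introduction.

We ask which investment strategies have a performance that depends on what the market did, and not on when it did it. No probability law is assumed for the market.

Let $\mathcal X$ be a nonempty set of nonzero vectors in $\mathbf R^m_+$, the possible daily *price relatives*. A *portfolio* is a vector $b\in\mathbf R^m$ whose coordinates sum to one. It is *solvent* if $b\cdot x\ge0$ for all $x\in\mathcal X$. It is *long* if it lies in the simplex $B$ of nonnegative portfolios. We identify portfolios with the same returns on $\mathcal X$.

A *strategy* chooses a solvent portfolio $b_i$ as an arbitrary function of the past $x^{i-1}=(x_1,\dots,x_{i-1})$. Its wealth, and that of the constant rebalanced portfolio $b$, are

$$S(x^n)=\prod_{i=1}^n b_i\cdot x_i,\qquad S(b;x^n)=\prod_{i=1}^n b\cdot x_i. \tag{1}$$

For a probability measure $\mu$ on solvent portfolios, the *performance weighted* strategy holds the average of $b$ under the weights $S(b;x^{i-1})\,\mu(db)$. Its wealth is

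$$S^\mu(x^n)=\int S(b;x^n)\,\mu(db). \tag{2}$$

Cover (1991) took $\mu$ uniform on $B$. He showed that in bounded markets (2) has the same growth rate as the target $S^*(x^n)=\max_{b\in B}S(b;x^n)$. He also observed that (2) is unchanged when the days are permuted, so that a crash does the same harm whether it is concentrated or spread out. We prove a converse to this observation.

**Definition:** The *order sensitivity* $K_n$ of a strategy is the least $K\in[1,\infty]$ such that $S(x)\le K\,S(x')$ whenever $x$ is a sequence of at most $n$ days and $x'$ is a rearrangement of it.

**Definition:** An *arbitrage* is a vector $h$ with coordinate sum zero such that $h\cdot x\ge0$ for all $x\in\mathcal X$, with strict inequality for some $x$.

The cube $[a,c]^m$, the orthant, and the horse race $\{e_1,\dots,e_m\}$ have no arbitrage. In any market without arbitrage we will show that

$$\sup_n K_n=K<\infty\quad\Longrightarrow\quad K^{-1}S\le S^\mu\le K S\ \text{ for some }\mu \tag{3}$$

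(Theorem 1). For long strategies in such markets with $\mathcal X\subseteq[a,c]^m$, $a>0$, we give a finite form that allows $K_n$ to grow (Theorem 2). It shows that $K_n$ is polynomially bounded if and only if $S$ is within a polynomial factor of some $S^\mu$ (Theorem 3).

The finite form also bears on whether $S^*$ is the natural goal, a question on which Cover rested his case. Let $F_n$ be the empirical distribution of $x^n$, and let $W(b,F)=\int\ln(b\cdot x)\,dF(x)$. In the setting of Theorem 2, suppose that $\frac1n\ln S(x^n)-\Phi(F_n)\to0$ uniformly, for some function $\Phi$. Then

$$\Phi(F)=\max_{b\in B_0}W(b,F) \tag{4}$$

for a closed set $B_0\subseteq B$ (Theorem 4). The hypothesis mentions neither rebalancing nor hindsight, yet both appear in the conclusion. Cover's goal is the largest of the goals (4).

The weighted strategies (2) were studied by Cover and Ordentlich (1996). Order-invariant strategies for a fixed horizon appear in Ordentlich and Cover (1998) and Garivaltis (2018). In a horse race a strategy is a probability law on sequences, and (3) with $K=1$ is the theorem of de Finetti (1937). Finite forms of that theorem are given by Diaconis and Freedman (1980). In a general market, exact invariance makes wealth a symmetric multilinear form. The case $K=1$ is therefore essentially the de Finetti theorem for general state spaces of Barrett and Leifer (2009); see also Christandl and Toner (2009).

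Our contribution is the approximate case. There wealth is no longer multilinear, and averaging over permutations no longer produces a strategy. We recover $\mu$ by feeding a strategy its own forecasts, a device used for predictive distributions by Fong, Holmes and Walker (2023), and we hide the days of interest among the simulated ones.

Section 8 shows that insensitivity to order has a price, in wealth when the stocks are very numerous and in memory when there are only two.

## 2 Elementary Properties.

**Proposition 1** (*Performance weighting is insensitive to order*): If $A_n^{-1}S^\mu\le S\le A_nS^\mu$ on all sequences of length at most $n$, then $K_n\le A_n^2$.

**Proof:** The integrand in (2) does not depend on the order. □

**Proposition 2** (*Arbitrage defeats the converse*): If $\mathcal X$ has an arbitrage, there is a long strategy with $K_n=1$ for all $n$ whose wealth is not within a constant factor of any $S^\mu$.

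**Proof:** Let $e=(1/m,\dots,1/m)$, and scale the arbitrage so that $|h_j|\le1/m$. Put

$$A_n=1+\sum_{i=1}^n\frac{h\cdot x_i}{e\cdot x_i}\ \ge1,\qquad b_{n+1}=e+\frac h{A_n}\in B.$$

Then $b_{n+1}\cdot x_{n+1}=(e\cdot x_{n+1})A_{n+1}/A_n$. Hence $S(x^n)=A_nS(e;x^n)$, which is symmetric in the days.

Now repeat one vector $x$ with $h\cdot x>0$. The ratio $S(x^n)/S(e;x^n)$ grows linearly. The ratio $S^\mu(x^n)/S(e;x^n)$ is the $n$th moment of a nonnegative random variable, so it is either bounded or grows at least exponentially. □

## 3 The Reason the Converse Holds.

In a horse race one can prove (3) by averaging wealth over permutations. This fails in general. Wealth must be linear in the last day's price relatives, and the averaged wealth need not be. Nor can we linearize one day at a time, since each step may lose a factor $K$.

Instead we run the strategy in a simulated market, in which each day is drawn so that the portfolio currently held is log optimal. Insensitivity to order makes the simulated days nearly exchangeable, so their frequencies settle down. The average portfolio must then settle down as well, and its law will be $\mu$.

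We now insert $x_1,\dots,x_n$ at random late times. The strategy cannot see them coming, so on average it meets them with its settled portfolio and earns $S^\mu(x^n)$. If these days are moved to the front, it earns $S(x^n)$. This move is a single rearrangement, so the factor $K$ is paid once.

## 4 Preliminaries.

From here on $\mathcal X$ has no arbitrage. Write $\mathbf 1=(1,\dots,1)$, and let $\|\cdot\|$ be the $\ell_1$ norm. The first lemma is the usual existence of state prices.

**Lemma 1** *There are $y_1,\dots,y_k\in\mathcal X$ with the same linear span as $\mathcal X$, and numbers $q_j>0$, such that $\sum_jq_jy_j=\mathbf 1$.*

**Proof:** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The convex cone generated by $\Pi\mathcal X$ equals its linear span, since otherwise a supporting functional would be an arbitrage. Choose from $\mathcal X$ a basis $y_1,\dots,y_r$ of the span of $\mathcal X$. Then $-\Pi(y_1+\dots+y_r)$ is a nonnegative combination of vectors of $\Pi\mathcal X$.

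Thus a strictly positive combination of a spanning family in $\mathcal X$ is a multiple of $\mathbf 1$. The multiple is positive, because the vectors are nonnegative and nonzero. □

For a solvent $b$, define the probability vector $p(b)$ by

$$p_j(b)=q_j\,b\cdot y_j. \tag{5}$$

Choose a linear map $\lambda$ on the span of $\mathcal X$ with $x=\sum_j\lambda_j(x)q_jy_j$. Then

$$b\cdot x=\lambda(x)\cdot p(b). \tag{6}$$

Thus $p$ identifies the solvent portfolios with a compact convex set.

**Definition:** On a *test day*, if the strategy holds $b$, we draw $j$ with probability $p_j(b)$ and present the price relatives $y_j$.

**Definition:** Run the strategy from the start on $N$ test days. Let $\pi_N$ be the average of the $N$ portfolios it holds, and let $\mu_N$ be the law of $\pi_N$.

Fix $x^n$, a length $T\ge n$, and $n$ positions among the first $T$ days. Insert $x_1,\dots,x_n$ at these positions, in order, and make the other days test days. Let $\omega\in\{1,\dots,k\}^{T-n}$ list the test outcomes, and let $P(\omega)$ be its probability. Let $G(\omega)$ be the product of the strategy's returns on the inserted days.

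**Lemma 2** *If $K_T<\infty$, there is a nonnegative function $M(\omega)$, invariant under permutations of $\omega$, such that*

$$\sum_\omega M(\omega)=S(x^n),\qquad K_T^{-1}M(\omega)\le P(\omega)G(\omega)\le K_TM(\omega). \tag{7}$$

*In particular, $K_T^{-1}S(x^n)\le EG\le K_TS(x^n)$.*

**Proof:** Write $q(\omega)=\prod_tq_{\omega_t}$ and $y_\omega=(y_{\omega_1},y_{\omega_2},\dots)$. By (5), $P(\omega)G(\omega)$ is $q(\omega)$ times the wealth on the whole sequence of $T$ days.

Let $M(\omega)$ be $q(\omega)$ times the average of $S(x^n,y_{\omega'})$ over all rearrangements $\omega'$ of $\omega$. The inequalities in (7) follow from the definition of $K_T$. Summing out the test days from last to first gives $\sum_\omega q(\omega)S(x^n,y_\omega)=S(x^n)$, and averaging over rearrangements preserves this sum. □

## 5 Analysis for Bounded Sensitivity.

In this section short sales, zero price relatives and unbounded $\mathcal X$ are all allowed.

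**Theorem 1** *Let $\mathcal X$ have no arbitrage, and let a strategy satisfy $K_n\le K<\infty$ for all $n$. Then there is a probability measure $\mu$ on solvent portfolios such that*

$$K^{-1}S(x^n)\le S^\mu(x^n)\le K\,S(x^n) \tag{8}$$

*for all $n$ and all $x^n\in\mathcal X^n$. If the strategy is long, $\mu$ can be taken on $B$. If $K=1$, then $\mu$ is unique.*

**Proof:** By compactness, a subsequence of $(\mu_N)$ converges weakly to a measure $\mu$. It is carried by $B$ if the strategy is long. Fix $x^n$, and let $\Lambda\ge1$ bound all the numbers $|\lambda_j(x_i)|$.

Arrange $(n+1)N$ test days in consecutive blocks $0,1,\dots,n$ of length $N$. In *experiment $i$*, for each $l=1,\dots,i$, insert $x_l$ just before a uniformly chosen test day of block $l$. These choices are independent. Let $E_i$ denote expectation in experiment $i$, and let $G_i$ be the product of the returns on the inserted days. Block 0 has average portfolio $\pi_N$ in every experiment. Put

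$$Z_i=E_i\Big[G_i\prod_{l>i}\pi_N\cdot x_l\Big].$$

Then $Z_0=S^{\mu_N}(x^n)$. Conditioning on the positions and applying Lemma 2 gives

$$K^{-1}S(x^n)\le Z_n\le K\,S(x^n). \tag{9}$$

We compare consecutive experiments. Suppose that $x_i$ is inserted before the $t$th test day of block $i$. Up to that moment, experiments $i$ and $i-1$ agree. So the portfolio that meets $x_i$ is the one that experiment $i-1$ holds on that test day.

Let $\bar b$ be the average portfolio over block $i$ in experiment $i-1$. Both $G_{i-1}$ and $\pi_N$ are determined before this block. Averaging over $t$ therefore gives

$$Z_i=E_{i-1}\Big[G_{i-1}\,(\bar b\cdot x_i)\prod_{l>i}\pi_N\cdot x_l\Big].$$

By (6),

$$|Z_i-Z_{i-1}|\le\Lambda^{n-i+1}E_{i-1}\big[G_{i-1}\|p(\bar b)-p(\pi_N)\|\big]. \tag{10}$$

Let $\tau_0$ and $\tau_i$ be the frequency vectors of the test outcomes in blocks 0 and $i$. We bound the right side of (10) by passing through these vectors.

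(i) Each of $\tau_0-p(\pi_N)$ and $\tau_i-p(\bar b)$ is an average of $N$ martingale differences, whose expected squared Euclidean norms are at most 1. So each has expected $\ell_1$ norm at most $\sqrt{k/N}$. Also $G_{i-1}\le\Lambda^{i-1}$.

(ii) An exchangeable law on the test outcomes is unchanged if, independently for each $t$, we swap the $t$th outcomes of the two blocks with probability $1/2$. Under such a law, $\tau_i-\tau_0$ therefore has expected squared Euclidean norm at most $2/N$, and expected $\ell_1$ norm at most $\sqrt{2k/N}$. Lemma 2, applied to $x^{i-1}$, now gives

$$E_{i-1}\big[G_{i-1}\|\tau_i-\tau_0\|\big]\le K\,S(x^{i-1})\sqrt{2k/N}\le K\Lambda^{i-1}\sqrt{2k/N}.$$

Combining these bounds yields

$$|Z_n-Z_0|\le4nK\Lambda^n\sqrt{k/N}.$$

Let $N\to\infty$ along the chosen subsequence. Since $S(b;x^n)$ is continuous in $b$, (9) becomes (8).

If $K=1$, the values of $S$ on sequences of the $y_j$ determine every moment of the bounded vector $p(b)$ under $\mu$. They therefore determine $\mu$. □

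**Remark:** When $K=1$, the strategy holds the performance weighted portfolio after every history with positive wealth, since the two have the same return on every $x$. By Proposition 2, this conclusion characterizes the markets without arbitrage.

## 6 Main Theorem.

We now let $K_n$ grow. In this section and the next, the strategy is long and $\mathcal X\subseteq[a,c]^m$, where $0<a\le c<\infty$. Put $\gamma=c/a$. Every $n$-day wealth lies in $[a^n,c^n]$, so $K_n$ is finite. The letter $C$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on $\mathcal X$, $a$ and $c$.

We first show that the strategy holds a nearly constant portfolio on test days, except with exponentially small probability.

**Lemma 3** *In the setting of Lemma 2, let $T\ge2$, $0\le n<T$ and $u>0$. With probability at least $1-e^{-u}$, the frequency vector $\theta$ of the test outcomes satisfies*

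$$\sum_{\text{test days }t}\|p(b_t)-\theta\|^2\le C(u+n+\ln K_T+\ln T). \tag{11}$$

**Proof:** There are at most $(T+1)^k$ possible frequency vectors. Fix one, $\theta$, and write $\theta(\omega)=\prod_t\theta_{\omega_t}$. If $\omega$ has frequencies $\theta$, then it has at least $(T+1)^{-k}/\theta(\omega)$ distinct rearrangements (Cover and Thomas (2006), Theorem 11.1.3). For such $\omega$, (7) and $G\ge a^n$ give

$$P(\omega)\le A\,\theta(\omega),\qquad A=K_T\gamma^n(T+1)^k.$$

Hence $P(\omega)\le\sqrt{A\,P(\omega)\theta(\omega)}$.

Let $\beta_t=\sum_j\sqrt{p_j(b_t)\theta_j}$, which is positive and determined before day $t$. By the Cauchy–Schwarz inequality, $\|p(b_t)-\theta\|^2\le4(1-\beta_t^2)$. Thus $\beta_t\le\exp(-\|p(b_t)-\theta\|^2/8)$. Summing out the test days from last to first gives

$$\sum_\omega\frac{\sqrt{P(\omega)\theta(\omega)}}{\prod_t\beta_t}=1.$$

So the probability that the frequencies equal $\theta$ and the sum in (11) exceeds $8w$ is at most $\sqrt A\,e^{-w}$. Take $w=u+\frac12\ln A+k\ln(T+1)$, and sum over $\theta$. □

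**Theorem 2** *Let $\mathcal X\subseteq[a,c]^m$ have no arbitrage. For every long strategy, all $n,N\ge1$ with $N\ge4\gamma(n+\ln N)$, and all $x^n\in\mathcal X^n$,*

$$\left|\ln\frac{S(x^n)}{S^{\mu_N}(x^n)}\right|\le\ln K_{2N}+C(n+\ln N)\sqrt{\frac{n+\ln N+\ln K_{2N}}N}. \tag{12}$$

**Proof:** Put $L=n+\ln N$ and $\rho=2\gamma L/N\le1/2$. We run the strategy for $2N$ days.

The first $N$ days are test days, with average portfolio $\pi=\pi_N$. On each later day we toss an independent coin with probability $\rho$ of heads. On the first $n$ heads we insert $x_1,\dots,x_n$ in order. All other days are test days.

Let $H$ be the event that there are at least $n$ heads, and let $G$ be the product of the returns on the inserted days. Conditioning on the coins, Lemma 2 gives

$$K_{2N}^{-1}P(H)S(x^n)\le E[G1_H]\le K_{2N}P(H)S(x^n). \tag{13}$$

Call a day of the second half *open* if fewer than $n$ insertions precede it. On an open day $t$, let $x_i$ be the next vector to be inserted. Put

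$$r_t=\frac{b_t\cdot x_i}{\pi\cdot x_i}\in[\gamma^{-1},\gamma],\qquad D=\prod_{t\text{ open}}\big(1+\rho(r_t-1)\big),\qquad U=\frac1D\prod_{t\text{ inserted}}r_t.$$

The number $r_t$ is fixed before the coin of day $t$ is tossed. So $U$ has conditional mean 1 given the first half. Setting $Y=S(\pi;x^n)U$, we have

$$EY=S^{\mu_N}(x^n),\qquad G=YD\ \text{ on }H. \tag{14}$$

It remains to show that $H$ occurs and $D$ is close to 1, apart from events that contribute little.

(i) *Too few heads.* Condition on the first half and reweight by $U$. The probability of heads on an open day becomes $\rho r_t/(1+\rho(r_t-1))$, which is at least $\rho/\gamma$. Under either law, then, the probability of $H^c$ is at most

$$P\big(\mathrm{Bin}(N,\rho/\gamma)<n\big)\le2^n\Big(1-\frac\rho{2\gamma}\Big)^N\le2^ne^{-L}\le\frac1N.$$

Thus $P(H^c)\le1/N$ and $E[Y1_{H^c}]\le EY/N$.

(ii) *Unsettled portfolios.* Since $\rho\le1/2$,

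$$|\ln D|\le2\rho\sum_{t\text{ open}}|r_t-1|. \tag{15}$$

In particular $|\ln D|\le4\gamma^2L$. So $Y$ and $G1_H$ are both at most $(c\gamma)^ne^{4\gamma^2L}$.

Apply Lemma 3, conditionally on the coins, with $u=2n\ln\gamma+4\gamma^2L+\ln N$. Its exceptional event contributes at most $a^n/N\le EY/N$ to each of $EY$ and $E[G1_H]$.

(iii) *The remaining event.* Outside that exceptional event, the sum in (11) is at most $V=C(L+\ln K_{2N})$, and we may take $V\ge n$. The Cauchy–Schwarz inequality gives $\|p(\pi)-\theta\|\le\sqrt{V/N}$. Each inserted day contributes at most 2 to the next sum, so

$$\sum_{t\text{ open}}\|p(b_t)-p(\pi)\|\le2\sqrt{NV}+2n\le4\sqrt{NV}.$$

The map $\lambda$ is bounded on $\mathcal X$. By (6), $|r_t-1|\le C\|p(b_t)-p(\pi)\|$. Hence (15) gives $|\ln D|\le\delta$, where $\delta=CL\sqrt{V/N}$.

From (14) and (i)–(iii),

$$e^{-\delta}(1-2/N)\,EY\le E[G1_H]\le(e^\delta+1/N)\,EY.$$

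Combine this with (13). Since $N\ge4$, the terms in $1/N$ change the logarithm by at most $C/N$, which is absorbed in (12). □

When the sensitivity is polynomial, one measure serves for all $n$.

**Theorem 3** *Let $\mathcal X\subseteq[a,c]^m$ have no arbitrage, and let a long strategy satisfy $K_n=O(n^\alpha)$ for some $\alpha\ge0$. Then there are a probability measure $\mu$ on $B$ and a constant $C'$ such that*

$$\left|\ln\frac{S(x^n)}{S^\mu(x^n)}\right|\le3\alpha\ln n+C' \tag{16}$$

*for all $n\ge1$ and all $x^n\in\mathcal X^n$.*

**Proof:** Constants may now depend on the bound for $K_n$. Run the strategy on test days forever. Apply Lemma 3 with no insertions, with $T=2N$, and with $u+\ln N$ in place of $u$. For $u\ge1$ and $N\ge2$, it gives

$$\|p(\pi_N)-p(\pi_{2N})\|\le C\sqrt{(u+\ln N)/N}$$

except with probability $e^{-u}/N$.

Sum these bounds over $N,2N,4N,\dots$. Since $u$ is arbitrary, $\pi_N$ converges almost surely along the powers of 2. Call the limit $\pi_\infty$ and its law $\mu$. For every power of two $N\ge2$, the same summation gives

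$$P\Big(\|p(\pi_N)-p(\pi_\infty)\|>C\sqrt{(u+\ln N)/N}\Big)\le e^{-u}. \tag{17}$$

Given large $n$, choose a power of two $N\in[n^3,2n^3)$, and let $u=1+n\ln\gamma$. Outside the event in (17), equation (6) gives

$$|\ln S(\pi_N;x^n)-\ln S(\pi_\infty;x^n)|\le Cn\sqrt{n/N}\le C.$$

The event itself contributes at most $c^ne^{-u}=a^n/e$ to the mean of either wealth, while both means are at least $a^n$. Therefore $S^{\mu_N}(x^n)$ and $S^\mu(x^n)$ are within a constant factor.

For this $N$, the right side of (12) is at most $3\alpha\ln n+C$. This proves (16) for large $n$. Enlarging $C'$ covers the remaining values. □

By Proposition 1, a bound of the form (16) in turn makes $K_n$ polynomial.

## 7 Growth Rates.

We next determine which functions of the empirical distribution can be growth rates. No continuity or convexity is assumed.

**Theorem 4** *Let $\mathcal X\subseteq[a,c]^m$ have no arbitrage, and let $\Phi$ be a real function on the empirical distributions over $\mathcal X$. There is a long strategy with*

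$$\sup_{x^n\in\mathcal X^n}\Big|\frac1n\ln S(x^n)-\Phi(F_n)\Big|\to0 \tag{18}$$

*if and only if $\Phi(F)=\max_{b\in B_0}W(b,F)$ for some nonempty closed $B_0\subseteq B$.*

**Proof:** Given $B_0$, take any $\mu$ with support $B_0$. By compactness, the balls of any fixed radius centered in $B_0$ have $\mu$-measure bounded away from zero. Also $W(b,F)$ is Lipschitz in $b$, uniformly in $F$. Hence $S^\mu$ satisfies (18).

Conversely, assume (18). Then $\ln K_n=o(n)$. Let $B_0$ be the set of $b\in B$ such that

$$\limsup_{N\to\infty}\frac1N\ln\mu_N(O)=0$$

for every neighborhood $O$ of $b$. This set is closed. If $O$ is open and contains $B_0$, a finite cover of $B\setminus O$ gives $\kappa>0$ with

$$\mu_N(B\setminus O)\le e^{-\kappa N}\quad\text{for large }N. \tag{19}$$

In particular, $B_0$ is nonempty.

Let $F$ be the empirical distribution of a sequence of length $l$, and fix $0<\epsilon<1/(4\gamma)$. Repeat the sequence up to length $n=l\lfloor\epsilon N/l\rfloor$. By (18) and Theorem 2,

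$$\limsup_{N\to\infty}\Big|\frac1n\ln\int e^{nW(b,F)}\mu_N(db)-\Phi(F)\Big|\le C\sqrt\epsilon. \tag{20}$$

Restricting the integral to small neighborhoods of a point $b\in B_0$ gives $\Phi(F)\ge W(b,F)-C\sqrt\epsilon$.

For the other direction, fix an open $O\supseteq B_0$, and take $\epsilon$ so small that $\epsilon\ln\gamma\le\kappa$. By (19), the integral over $B\setminus O$ is at most $c^ne^{-\kappa N}\le a^n$. Since $W\ge\ln a$, (20) gives $\Phi(F)\le\sup_{b\in O}W(b,F)+C\sqrt\epsilon$.

Let $\epsilon\to0$, and then shrink $O$ to $B_0$. □

**Remark:** It would not suffice to assume (18) only along sequences for which $F_n$ converges. For any weakly continuous rule $b(\cdot)$, the strategy $b_n=b(F_{n-1})$ has growth rate $W(b(F),F)$ whenever $F_n\to F$. The theorem draws its force from sequences in which the market changes character.

## 8 Examples.

We give two examples of what insensitivity to order can cost.

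The first uses the lines of a finite plane. Feldman and Xiao (2015) used this class to separate online learning from pure differentially private learning, and our lower bound follows the same idea.

Take the projective plane of prime order $d$. There is a stock for each point and for each line, and there is cash, so $m=2(d^2+d+1)+1$. A day is a pair $(z,\sigma)$, where $z$ is a point and $\sigma=\pm1$. On that day the stock $z$ and the lines through $z$ have price relative $1+\sigma/2$. All other price relatives are 1. The vectors for $(z,+)$ and $(z,-)$ average to $\mathbf 1$, so there is no arbitrage.

**Theorem 5** *In this market:*

*(i) For every $N$ there is a strategy, using short sales, with $K_N=1$, whose wealth on every sequence of at most $N$ days is at least $1/(4N^2)$ times that of the best stock.*

*(ii) For every $\mu$ on solvent portfolios and every even $n$ with $2^n\le d$, there is a sequence of length $n$ on which $S^\mu\le2$, while the best stock earns at least $(3/2)^{n/2}$.*

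**Proof:** (i) Let $w_z$ and $w_\ell=\prod_{z\in\ell}w_z$ be the cumulative price relatives of points and lines. Buy and hold the position whose value is

$$S=1+\frac1{2N}\sum_z(w_z-1)+\frac1{4N^2}\sum_\ell\Big(w_\ell-1-\sum_{z\in\ell}(w_z-1)\Big). \tag{21}$$

This value starts at 1 and does not depend on the order of the days.

Suppose that at most $N$ points have been visited. Unvisited points contribute nothing to (21), and neither do lines with fewer than two visited points. Each visited point lies on fewer than $N$ of the remaining lines. After collecting terms, the constant is at least $1/2$, each visited $w_z$ has coefficient at least $1/(4N)$, and each remaining $w_\ell$ has coefficient $1/(4N^2)$.

Every stock has value 1 or the value of one of these terms. This proves the bound, and also solvency for $N$ days. Afterwards the strategy holds cash.

(ii) A solvent portfolio $b$ has return $1+\sigma f(z)$ with $|f|\le1$. Choose a uniform line $\ell$. Draw $n/2$ days $(z,+)$ with $z$ uniform on $\ell$, and $n/2$ days $(z,-)$ with $z$ uniform on the plane, independently given $\ell$.

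Let $f_\ell$ and $\bar f$ be the averages of $f$ over $\ell$ and over the plane. Put $\Delta=(f_\ell-\bar f)/2$, so that $|\Delta|\le1$ and $E\Delta=0$. Two distinct random points of $\ell$ form a uniform pair of distinct points, and the values of $f$ at such a pair have nonpositive covariance. Hence $E\Delta^2\le1/(4d)$. It follows that

$$E\,S(b;x^n)=E\big[(1+f_\ell)^{n/2}(1-\bar f)^{n/2}\big]\le E(1+\Delta)^n\le1+2^nE\Delta^2\le\frac54.$$

The same bound holds for $ES^\mu$.

With probability at least $1-n/(2d)\ge3/4$, no down day falls on $\ell$, and then $w_\ell=(3/2)^{n/2}$. Some sequence in this event has $S^\mu\le5/3$. □

By Theorem 1, a strategy with sensitivity at most $K$ at all horizons earns at most $2K$ on some such sequence. The strategy in (i), with $N=n$, earns an exponential amount there. Thus, with exponentially many stocks, permanent insensitivity to order can cost an exponential factor.

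The example also shows how general markets differ from horse races. In a horse race, $K_{n^2}=1$ implies $S(x^n)\le2S^\mu(x^n)$ for some $\mu$, whatever the number of horses. This is the comparison of sampling with and without replacement used by Diaconis and Freedman (1980). Taking $N=n^2$ in Theorem 5 shows that no such bound holds for general markets.

The second example concerns memory. Call two histories of length $n$ *equivalent* if the strategy earns the same returns after them on every continuation. The memory of an implementation must distinguish inequivalent histories.

**Theorem 6** *Let $\mathcal X=[a,c]^m$ with $0<a<c$ and $m\ge2$. Suppose that a long strategy has polynomially bounded $K_n$, and that $\ln(S^*/S)\le O(\ln n)$ uniformly over sequences. Then the number of inequivalent histories of length $n$ grows faster than every power of $n$.*

**Proof:** Since $S^\mu\le S^*$, Theorem 3 gives $\ln S=\ln S^*+O(\ln n)$ uniformly.

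For $b\in B$, let $y(b)$ consist of $\lfloor n^2p_j(b)\rfloor$ copies of each $y_j$. Let $b'\in B$ and $\Delta=\|p(b')-p(b)\|$. By (6) and Pinsker's inequality,

$$\ln\frac{S(b';x^n,y(b))}{S(b;x^n,y(b))}\le Cn\Delta-\frac{n^2\Delta^2}2+C,$$

and the right side is bounded above by a constant. So, uniformly in $b$ and $x^n$,

$$\ln S(x^n,y(b))=\ln S(b;x^n)+\ln S(b;y(b))+O(\ln n).$$

For equivalent histories $x^n$ and $\tilde x^n$, the function $\ln S(b;x^n)-\ln S(b;\tilde x^n)$ therefore varies by at most $O(\ln n)$ over $B$.

Fix $r$ and distinct numbers $s_1,\dots,s_r\in(0,\gamma-1]$. Form histories with $n_j\le n/r$ copies of $a(\mathbf 1+s_je_1)$, padded to length $n$ with $a\mathbf 1$. If two of these are equivalent, their counts satisfy

$$\sup_{0\le t\le1}\Big|\sum_j(n_j-\tilde n_j)\ln(1+s_jt)\Big|=O(\ln n).$$

The functions $\ln(1+s_jt)$ are linearly independent, because their derivatives have distinct poles. Hence $\max_j|n_j-\tilde n_j|=O(\ln n)$. The number of classes is thus at least a constant times $(n/\ln n)^r$, and $r$ is arbitrary. □

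Logarithmic regret is attainable with a number of real registers that does not depend on $n$; see Hazan, Agarwal and Kale (2007) for bounded markets and Jouanne, Santoni and Scullin (2026) for arbitrary ones. By Theorem 6, any version of these algorithms that keeps this regret with registers of $O(\ln n)$ bits has order sensitivity that is not polynomially bounded.

## 9 Side Information.

Suppose that a signal $s_i\in\{1,\dots,r\}$ is shown before the long portfolio $b_i$ is chosen. Define $K_n$ by rearranging the pairs $(s_i,x_i)$.

**Corollary 1** *If $\mathcal X$ has no arbitrage and $K_n\le K$ for all $n$, there is a probability measure $\mu$ on maps $b:\{1,\dots,r\}\to B$ such that, on every sequence, the wealth is within a factor $K$ of*

$$\int\prod_{i=1}^n b(s_i)\cdot x_i\ \mu(db).$$

**Proof:** Introduce one stock for each map $\phi:\{1,\dots,r\}\to\{1,\dots,m\}$. On the day $(s,x)$, its price relative is coordinate $\phi(s)$ of $x$. Long portfolios in these stocks have exactly the returns of the maps $s\mapsto b(s)$: take marginals in one direction and product weights in the other.

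The conclusion of Lemma 1 holds for the days $(s,y_j)$ with weights $q_j/r$. Distinct pairs may give the same vector, but the proof of Theorem 1 applies unchanged to labelled days. □

For the horse race this is a statement about prediction from covariates that take finitely many values. If reordering the examples never changes a forecaster's cumulative logarithmic loss by more than $\kappa$, then that loss is always within $\kappa$ of the loss of one Bayesian forecaster. The number of covariate values does not enter.

## 10 Concluding Remarks.

Averaging over constant rebalanced portfolios was introduced as one way to reach a chosen goal. The results above derive both the method and the form of the goal from the requirement that the timing of the days should matter little. What remains free is the measure $\mu$. In bounded markets without short sales, only its support affects the growth rate, and full support gives Cover's target.

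Some questions remain. We do not know whether the exponent $3\alpha$ in Theorem 3 is the best possible. Theorems 2–4 are proved only for long strategies in bounded markets, and the constants in (12) and (16) depend on the market. Finally, Theorem 5 shows that invariance over a fixed horizon permits strategies far stronger than any performance weighted portfolio. We do not know whether such strategies can come close to the minimax regret in every market.

## References

[1] Barrett, J. and M. Leifer (2009): "The de Finetti Theorem for Test Spaces," *New Journal of Physics*, 11, 033024.

[2] Christandl, M. and B. Toner (2009): "Finite de Finetti Theorem for Conditional Probability Distributions Describing Physical Theories," *Journal of Mathematical Physics*, 50, 042104.

[3] Cover, T.M. (1991): "Universal Portfolios," *Mathematical Finance*, 1, 1–29.

[4] Cover, T.M. and E. Ordentlich (1996): "Universal Portfolios with Side Information," *IEEE Trans. on Information Theory*, 42, 348–363.

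[5] Cover, T.M. and J.A. Thomas (2006): *Elements of Information Theory*, 2nd ed., Wiley.

[6] de Finetti, B. (1937): "La prévision: ses lois logiques, ses sources subjectives," *Annales de l'Institut Henri Poincaré*, 7, 1–68.

[7] Diaconis, P. and D. Freedman (1980): "Finite Exchangeable Sequences," *Annals of Probability*, 8, 745–764.

[8] Feldman, V. and D. Xiao (2015): "Sample Complexity Bounds on Differentially Private Learning via Communication Complexity," *SIAM Journal on Computing*, 44, 1740–1764.

[9] Fong, E., C. Holmes and S.G. Walker (2023): "Martingale Posterior Distributions," *Journal of the Royal Statistical Society B*, 85, 1357–1391.

[10] Garivaltis, A. (2018): "Multilinear Superhedging of Lookback Options," preprint.

[11] Hazan, E., A. Agarwal and S. Kale (2007): "Logarithmic Regret Algorithms for Online Convex Optimization," *Machine Learning*, 69, 169–192.

[12] Jouanne, V., M.L. Santoni and M.L. Scullin (2026): "Online Portfolio Selection with Regret $O(d\log T)$ in Memory and Time per Round Independent of $T$," arXiv:2612.38058.

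[13] Ordentlich, E. and T.M. Cover (1998): "The Cost of Achieving the Best Portfolio in Hindsight," *Math. of Operations Research*, 23, 960–982.
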